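# Optimal Leading Constants for Online Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Vempala showed that following the perturbed leader has regret at most $2\sqrt{DRAT}$ over $T$ periods. Here $D$ bounds the $L_1$ diameter of the decisions, $A$ the $L_1$ norm of the states, and $R$ the range of costs in a period. We determine how far this can be improved in the worst case over problems, for a known horizon and sequences fixed in advance. If each change of decision costs $\lambda\ge0$, then their lazy algorithm, with its cube centered, has regret plus switching cost at most
$$\sqrt{DAT(R+2\lambda)/2}.$$
We prove a lower bound with the same leading constant when $DA/R$ is large and $T$ is large compared with $(1+\lambda/R)DA/R$. It holds for all algorithms, even when states and decisions are nonnegative. In this regime the lazy leader therefore traces the optimal tradeoff between regret and switches. The same method gives the asymptotically exact tradeoff for many experts. We also show that their multiplicative algorithm has the best possible additive term as the dimension grows.

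## 1 Introduction

Hannan's algorithm [9] adds a random point of a cube to the past totals and uses the best decision for the result. Kalai and Vempala [11] gave it a short analysis and a lazy implementation that seldom changes its decision. One might expect a more careful algorithm to have less regret, or to need fewer switches for the same regret. We show that, for large problems described by their three parameters, centering the cube and tuning its size gives all the improvement there is. Two examples show the form of the answer.

**Choosing $k$ items.** Each period we hold at most $k$ items from a long list, and then one item gains or loses a unit. Any change in our holdings costs $\lambda$. The centered lazy leader guarantees
$$E[\text{regret}+\lambda\cdot\text{switches}]\le\sqrt{(1+2\lambda)kT}.$$
The following adversary shows that this is asymptotically optimal when $k$ and $T/((1+\lambda)k)$ are large.

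- Try items one at a time:
  1. Toss a coin to decide whether the current item gains or loses. Repeat that outcome for a geometric number of periods, with mean $1+\lambda$.
  2. If the item's total gain is at most $0$, or has reached about $\sqrt{(1+2\lambda)T/k}$, move to a new item. Return to step 1.

**Experts problem.** There are $n$ experts with costs in $[0,1]$, and we may switch $m$ times in expectation. For large $n$ and $\ln n\ll m\le\sqrt{(T\ln n)/2}$, we show that the best possible regret is
$$(1-o(1))\left(\frac{T\ln n}{4m}+\frac m2\right).$$

### 1.1 Earlier work

The orders of growth in these problems are known. Random signs on a cube give regret about $\sqrt{DRAT/(2\pi)}$. Geulen, Vöcking and Winkler [8] and Altschuler and Talwar [3] determined the order of the regret for experts with costly or limited switching, and Sherman and Koren [13] studied the convex case. Without switching costs, sharp constants are known for many experts [5, 6] and for the Euclidean ball [1]. We know of no earlier sharp constant for the model of [11], even at $\lambda=0$, or for many experts with $\lambda>0$.

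Our upper bounds are short refinements of [11] that use the smoothed potential of Abernethy, Lee, Sinha and Tewari [2]. A factor of the form $R+2\lambda$ also appears in upper bounds of Zhang, Cutkosky and Paschalidis [15]. The main contribution here is the matching lower bounds, above all the one for nonnegative states. That proof uses a walk whose coordinates freeze near $0$ and $1$, a device familiar from discrepancy theory [12].

## 2 Bounds

We first recall the model and sharpen the guarantee for the lazy leader. We then give lower bounds for signed and for nonnegative states, and finish with the competitive bound. The proofs are in the appendix.

### 2.1 The model

A problem consists of a compact set of decisions $\mathcal D\subset\mathbb R^n$ and a set of states $S\subset\mathbb R^n$. On period $t$ the algorithm picks $d_t\in\mathcal D$, sees $s_t\in S$, and pays $d_t\cdot s_t$. For all $d,d'\in\mathcal D$ and $s\in S$ we assume
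$$|d-d'|_1\le D,\qquad |(d-d')\cdot s|\le R,\qquad |s|_1\le A.$$
The basic model of [11] has nonnegative states and costs in $[0,R]$. Its authors note that the additive bounds extend to the weaker assumptions above.

Write $s_{1:t}=s_1+\dots+s_t$, let $M(x)$ be a decision minimizing $d\cdot x$, and put $\mathrm{OPT}=M(s_{1:T})\cdot s_{1:T}$. The *regret* is the total cost minus OPT. A *switch* is a period $t<T$ with $d_{t+1}\ne d_t$. For $\lambda\ge0$, the *$\lambda$-regret* is
$$E[\text{regret}]+\lambda\,E[\text{number of switches}].$$
The horizon is known, and the sequence does not depend on the algorithm's coins. The lower bounds place no limit on computation.

### 2.2 The centered lazy leader

This is the algorithm FLL of [11], with the cube moved so that its center is at the origin.

- **Centered FLL**$(\epsilon)$:
  1. Pick a uniformly random translate of the grid $\frac1\epsilon\mathbb Z^n$.
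  2. On period $t$, apply $M$ to the grid point in $s_{1:t-1}+[-\frac1{2\epsilon},\frac1{2\epsilon})^n$.

**Theorem 1.** *On every sequence, centered FLL$(\epsilon)$ makes at most $\epsilon AT$ switches in expectation, and*
$$E[\text{regret}]\le\frac D{4\epsilon}+\frac{\epsilon RAT}2 .$$
*With $\epsilon=\sqrt{D/(2AT(R+2\lambda))}$, its $\lambda$-regret is at most $\sqrt{DAT(R+2\lambda)/2}$.*

At $\lambda=0$ this improves the bound of [11] by a factor of $2\sqrt2$.

### 2.3 Runs of random length

In this subsection $R=1$. Put $g=1+\lambda$. A *run* repeats one state for $\ell$ periods, where $\ell$ is geometric on $\{1,2,\dots\}$ with mean $g$. The length is independent of the run's state and of all earlier randomness. The state may depend on the earlier runs. We will use
$$E\ell^2=g(1+2\lambda),\qquad E\ell^4\le24g^4\le 24(E\ell^2)^2. \tag{1}$$

Consider a random sequence of $N$ runs, with states $\sigma_u$ and lengths $\ell_u$. Suppose that, given everything before run $u$, every decision $d$ has $E[d\cdot\sigma_u]\ge\beta_u$, where $\beta_u$ is determined by that past. Define the *advantage of hindsight* as
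$$G=E\Big[g\sum_u\beta_u-\min_{d\in\mathcal D}\sum_u\ell_u\,d\cdot\sigma_u\Big].$$

**Lemma 1.** *If $R=1$, $0\in S$ and $gN\le T$, then every algorithm has $\lambda$-regret at least $G-\sqrt{gT}$ on some sequence of length $T$.*

The reason is that a run in progress always has $\lambda$ periods left on average. Switching to exploit it can only recover the price of the switch. Runs of fixed length $1+\lambda$ would be safe as well, but they multiply the variance per period by $1+\lambda$. Geometric runs multiply it by $1+2\lambda$, the factor in Theorem 1.

**Theorem 2.** *Let $\mathcal D$ consist of the vectors in $\{0,1\}^T$ with at most $k$ ones, and let $S=\{0,\pm e_1,\dots,\pm e_T\}$, so that $D=2k$ and $R=A=1$. For every $\lambda\ge0$, every algorithm has, on some sequence, $\lambda$-regret at least*
$$\Big(1-\frac5{\sqrt k}\Big)\sqrt{(1+2\lambda)kT}-6(1+\lambda)k.$$

### 2.4 Nonnegative states

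Theorem 2 uses negative states. One can remove them by giving each item two coordinates, but that doubles $D$ and loses a factor of $\sqrt2$. Our main theorem avoids this loss.

**Theorem 3.** *For every $\delta>0$ there is a $K$ with the following property. If $DA/R\ge K$, there is a problem with parameters $D,R,A$ in dimension $n\le K\cdot DA/R$, with finite sets $\mathcal D,S\subset\mathbb R^n_+$ and costs in $[0,R]$, such that for all $\lambda\ge0$ and $T\ge K(1+\lambda/R)DA/R$, every algorithm has, on some sequence, $\lambda$-regret at least*
$$(1-\delta)\sqrt{DAT(R+2\lambda)/2}.$$

Without signs, we create fluctuations by rewarding a random member of a pool of items. As in the first example, clear winners and losers must leave the pool so that no time is wasted on them. But then an algorithm could move all its weight to the items that remain and gain a constant amount per period.

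To prevent this, we make each decision a forecast of the whole process, and we name the coordinates after the history. A wrong forecast earns nothing from pools created after its mistake. We run many pools at once on different time scales, so that a wrong forecast can profit from at most one of them. An occasional reward for having been right so far cancels that profit.

**Corollary 1.** *For every $\delta>0$ there is a $K$ such that the following holds if $DA/R\ge K$ and $K\cdot DA/R\le m\le\sqrt{DAT/(2R)}$. Consider algorithms that make at most $m$ expected switches on every sequence. On every problem, centered FLL$(m/(AT))$ is such an algorithm and has expected regret at most*
$$\frac{DAT}{4m}+\frac{Rm}2 .$$
*On some nonnegative problem, none of them can guarantee less than $1-\delta$ times this amount.*

### 2.5 The competitive bound

The algorithm FPL\*$(\epsilon)$ of [11] uses $M(s_{1:t-1}+p)$, where $p$ has density proportional to $e^{-\epsilon|p|_1}$. It needs no modification.

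**Theorem 4.** *Fix $\eta,A,D>0$. If costs are nonnegative, FPL\*$(\eta/A)$ satisfies*
$$E[\text{cost}]\le\frac{\eta\,\mathrm{OPT}+\frac12AD(1+\ln n)}{1-e^{-\eta}}.$$
*For any fixed $c<\frac12$ and all large $n$, there is a nonnegative problem on which no algorithm satisfies this bound for all horizons and sequences with $c$ in place of $\frac12$.*

For competitive ratios near $1$, the additive term is about eight times smaller than in [11]. The lower bound is essentially the known one for experts [14, 7]. We include a proof because we need states of $L_1$ norm one.

## 3 Application to expert advice

For $n$ experts with costs in $[0,1]$, the parameter $A$ can be as large as $n$, so Theorem 1 is not the right upper bound. Lemma 1 still gives the right lower bound.

**Theorem 5.** *For $n$ experts, exponential weights can be implemented with $\lambda$-regret at most $\sqrt{(1+2\lambda)(T\ln n)/2}$. For every $\delta>0$ there is a $K$ such that, if $n\ge K$ and $T\ge K(1+\lambda)\ln n$, no algorithm can guarantee less than $1-\delta$ times this amount.*

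These are the bounds of Theorems 1 and 3 with $R=1$ and with $\ln n$ in place of $DA$. The proof of Corollary 1 therefore applies unchanged, and gives the tradeoff stated in the introduction.

## 4 Conclusions and Open Problems

For large $DA/R$ and long horizons, the lazy leader gives up nothing in the worst case in return for its efficiency. One random grid is asymptotically optimal at every price of switching, and only its spacing has to change.

This is a statement about guarantees in terms of $D$, $R$ and $A$. Particular problems, such as search trees or shortest paths, may allow better bounds. We have not determined the constant for a fixed value of $DA/R$, nor the exact tradeoff when the number of switches is comparable to $DA/R$.

Finally, the $K$ in Theorem 3 is enormous, while Theorem 2 converges at a polynomial rate on a natural problem. It would be interesting to know whether nonnegative states really force slow convergence.

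## A Analysis

### A.1 Centered FLL

*Proof of Theorem 1.* Let $p$ be uniform on $[-\frac1{2\epsilon},\frac1{2\epsilon})^n$. As in [11], the grid point on period $t$ is distributed as $s_{1:t-1}+p$. By a union bound over coordinates, a shift by $v$ moves at most a fraction $\epsilon|v|_1$ of the cube outside itself. So the grid point changes with probability at most $\epsilon A$ per period.

Put $\Phi(x)=E\min_d d\cdot(x+p)$. The concave function $\theta\mapsto\min_d d\cdot(x+\theta s+p)$ has supergradient $M(x+\theta s+p)\cdot s$. Hence
$$\Phi(x+s)-\Phi(x)=\int_0^1E[M(x+\theta s+p)\cdot s]\,d\theta. \tag{2}$$
The laws of $x+p$ and $x+\theta s+p$ are within total variation distance $\theta\epsilon A$. The integrand is therefore at least $E[M(x+p)\cdot s]-\theta\epsilon AR$. Summing over periods gives
$$E[\text{cost}]\le\Phi(s_{1:T})-\Phi(0)+\epsilon RAT/2 .$$
Since $p$ is symmetric,
$$\Phi(s_{1:T})\le\mathrm{OPT},\qquad-\Phi(0)=\tfrac12E\big[\max_d d\cdot p-\min_d d\cdot p\big]\le\tfrac D2E|p|_\infty. \tag{3}$$
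Finally, $|p|_\infty\le1/(2\epsilon)$. ∎

### A.2 Runs

*Proof of Lemma 1.* Let $T'$ be the total length of the runs. Give the algorithm this sequence, cut off or padded with zero states to length $T$. If $T'>T$, imagine that it keeps its last decision until period $T'$. Its true regret is at least its regret on the $N$ complete runs minus $(T'-T)^+$. Since $ET'\le T$,
$$E(T'-T)^+\le\sqrt{\operatorname{Var}T'}\le\sqrt{Ng^2}\le\sqrt{gT}.$$

The decision on the first period of run $u$ depends only on the earlier runs and the algorithm's coins. Keeping that decision for the whole run would cost at least $gE\beta_u$ in expectation.

Charge a switch between periods $t$ and $t+1$ to the run containing $t$. Let $F_j$ be the event that $\ell_u\ge j$ and the first switch charged to run $u$ follows its $j$th period. On $F_j$, the algorithm saves at most $\ell_u-j$ compared with keeping its first decision. It decides on this switch before seeing whether the run continues, so $E[\ell_u-j\mid F_j]=\lambda$. The expected saving is thus at most $\lambda\sum_j\Pr[F_j]$, which is at most the expected switching cost charged to the run.

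So the expected cost on the complete runs, with switching costs included, is at least $gE\sum_u\beta_u$. The $\lambda$-regret averaged over sequences is then at least $G-\sqrt{gT}$, and some sequence attains at least the average. ∎

### A.3 Signed states

*Proof of Theorem 2.* Let $N=\lfloor T/g\rfloor$ and $L=\lfloor\sqrt{NE\ell^2/k}-3g\rfloor$. Since $gN\le T\le gN+g$,
$$\sqrt{(1+2\lambda)T/k}-6g\le L\le\sqrt{(1+2\lambda)T/k}. \tag{4}$$
If $L\le0$, the claimed bound is not positive and the zero sequence suffices. Assume $L\ge1$.

Each run has state $\pm e_i$, where the sign is fair and $i$ is the current item. Thus we may take $\beta_u=0$. An *episode* starts with a new item and $w=0$. After a run in which the item gains $X=\pm\ell$, replace $w$ by $w'=\max(0,w+X)$. If $w'=0$, take a new item. If $w'\ge L$, end the episode. The last item of an episode has total gain at least $L$ and is never used again. The first $N$ runs use at most $T$ items.

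Let $\nu$ be the number of runs in an uninterrupted episode, which is finite almost surely. Put $f(w)=(w+g)^2$. Then $Ef(w+X)=f(w)+E\ell^2$. Given that $w+X=-U\le-1$, the variable $U$ is geometric with mean $g$, and
$$E[f(0)-f(-U)]=2g^2-E\ell^2>0.$$
Hence $Ef(w')\ge f(w)+E\ell^2$.

At the end of an episode, $w-L+1$ is also geometric with mean $g$, so the final value of $f$ has mean at most $(L+3g)^2$. It exceeds all earlier values, so optional stopping gives
$$E\nu\le\mu:=(L+3g)^2/E\ell^2\le N/k.$$
The same bound holds from every starting value $0\le w<L$. Therefore
$$E\nu^2\le2\sum_{t\ge1}\Pr[\nu\ge t]\,E[\nu-t+1\mid\nu\ge t]\le2\mu^2 .$$

Episodes are independent. By Chebyshev's inequality, the first $j<k$ of them need more than $N$ runs with probability at most $2k/(k-j)^2$. The expected number of the first $k$ episodes that are not completed is thus at most
$$1+\int_0^\infty\min(1,2k/x^2)\,dx=1+2\sqrt{2k}\le4\sqrt k.$$
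Holding the last items of those that are completed gives $G\ge L(k-4\sqrt k)$. Lemma 1 and (4) finish the proof. ∎

### A.4 Nonnegative states

Fix a large integer $q$, and put
$$\gamma=q^{-2},\qquad J=q^7-4q^6.$$
All constants in $O(\cdot)$ below are absolute.

**One pool.** For each $a$ with $q\le a\le q^4$, fix a finite set $U_a\subset\mathbb R^a$ of Euclidean unit vectors with coordinate sum zero. We require that $U_a$ be closed under permuting coordinates and that
$$\max_{v\in U_a}v\cdot\xi\ge(1-1/q)|\xi|_2\quad\text{whenever }\textstyle\sum_i\xi[i]=0. \tag{5}$$
A fine net of the unit sphere of that hyperplane, with all its permutations, will do.

A *walk* is a sequence $x_0,\dots,x_J\in[0,1]^{q^4}$, with pools $I_1,\dots,I_J$, that starts from $x_0=(1/q,\dots,1/q)$ and obeys the following rule.

- Step $j$: let $F=\{i:\gamma\le x_{j-1}[i]\le1-\gamma\}$.
  1. If $|F|\ge q$, the step is *live*. Set $I_j=F$ and $x_j=x_{j-1}+\gamma v$, for some $v\in U_{|F|}$ placed on the coordinates in $F$.
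  2. Otherwise set $I_j=I_{j-1}$ and $x_j=x_{j-1}$.

The first step is live. A coordinate outside $F$ never moves again, so $I_1\supseteq I_2\supseteq\cdots$. Every move from step $j$ onward is supported in $I_j$ and has sum zero. So every walk satisfies
$$|x_J|_1=q^3,\qquad\sum_{i\in I_j}x_J[i]=\sum_{i\in I_j}x_{j-1}[i]\quad\text{for all }j. \tag{6}$$

**Lemma 2.** *Suppose that at each live step, the law of $v$ given the past is invariant under permutations of $I_j$. Then the walk is a martingale, and with probability at least $1-2/q$ all its steps are live.*

*Proof.* Let $a=|I_j|$. By symmetry, $v$ has conditional mean zero, and its covariance is $1/(a-1)$ times the projection onto the vectors of sum zero. Since $x_{j-1}$ has entries in $[0,1]$,
$$E(x_{j-1}\cdot v)^2\le\frac a{4(a-1)}\le\frac12 .$$
So the sum of martingale differences $Z=2\sum_jx_{j-1}\cdot(x_j-x_{j-1})$ has $EZ^2\le2J\gamma^2\le2q^3$. Also,
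$$|x_J|_2^2\le|x_0|_2^2+J\gamma^2+Z=q^3-3q^2+Z.$$

If some step is not live, then fewer than $q$ entries of $x_J$ lie in $[\gamma,1-\gamma]$. The entries below $\gamma$ sum to at most $q^2$, so those above $1-\gamma$ sum to at least $q^3-q^2-q$. Hence
$$|x_J|_2^2\ge(1-\gamma)(q^3-q^2-q)\ge q^3-2q^2.$$
This forces $Z\ge q^2$, which has probability at most $2/q$. ∎

**Many pools.** Time will be divided into *blocks* $b=(b_1,\dots,b_J)\in\{1,\dots,J\}^J$, taken in lexicographic order. A *line in direction $h$* is a set of $J$ blocks that differ only in digit $h$. There are $J^J$ lines in all. Each line carries a walk, whose $j$th step belongs to the $j$th block of the line. Thus block $b$ contains step $b_h$ of one walk in each direction $h$.

A *transcript* $\omega$ is a choice of a walk for every line. There are finitely many transcripts. Let $\omega_{<b}$ record the steps that belong to blocks before $b$. For $0\le h\le J$, put
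$$b^h=(b_1,\dots,b_h,1,\dots,1).$$
Then $b^0\le b^1\le\dots\le b^J=b$, and $b^0$ is the first block. If $\Gamma$ is the line through $b$ in direction $h$, then:

- $b^{h-1}$ is the same for all blocks of $\Gamma$;
- every block of $\Gamma$ that precedes $b$ also precedes $b^h$.

Our problem has two kinds of coordinates, indexed by all the tuples of the following forms.

- *Guards* $(b,\omega_{<b})$.
- *Items* $(\Gamma,\omega_{<b^{h-1}},i)$, where $\Gamma$ is a line in direction $h$, $b\in\Gamma$, and $1\le i\le q^4$.

A transcript $\omega$ defines a vector of gains $y^\omega$. It is $1$ on each guard formed from $\omega$. On an item $(\Gamma,\omega_{<b^{h-1}},i)$ formed from $\omega$, it is the entry $x_J[i]$ of the walk that $\omega$ assigns to $\Gamma$. It is $0$ on all other coordinates. By (6),
$$|y^\omega|_1=k_0:=J^J(q^3+1).$$
The decisions are the vectors $\mathbf 1-y^\omega$. The states are $0$ and the unit vectors $e_z$. All of these are nonnegative, costs lie in $[0,1]$, and the diameter is at most $2k_0$.

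Given $\omega_{<b}$, draw a coordinate $z$ as follows.

- **Draw**$(b,\omega_{<b})$:
  1. Pick $h$ uniformly from $\{0,1,\dots,J\}$. If $h=0$, return the guard $(b,\omega_{<b})$.
  2. Otherwise let $\Gamma$ be the line through $b$ in direction $h$. Pick $i$ uniformly from the pool $I_{b_h}$ of its walk, and return the item $(\Gamma,\omega_{<b^{h-1}},i)$.

For the walk in step 2, let $\bar x_h$ be the average of $x_{b_h-1}$ over $I_{b_h}$. Define
$$\alpha_b=\frac{1+\bar x_1+\dots+\bar x_J}{J+1}.$$
This number is determined by $\omega_{<b}$.

**Lemma 3.** *For $z$ drawn in this way, every transcript $\omega'$ has $E\,y^{\omega'}[z]\le\alpha_b$.*

*Proof.* Consider the expected gain of $\omega'$ given a direction $h\ge1$.

If $\omega'$ agrees with $\omega$ before $b^h$, the two transcripts use the same item coordinates for this line. They also have the same $x_{b_h-1}$ and the same pool $I_{b_h}$. By (6) applied to $\omega'$, the expected gain is exactly $\bar x_h$.

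If they disagree before $b^{h-1}$, they use different item coordinates for this line, and the gain is $0\le\bar x_h$.

When $\omega'_{<b}=\omega_{<b}$, the first case covers every direction and the guard gives $1$, so equality holds. Otherwise, let $h^*\ge1$ be the least $h$ for which the transcripts disagree before $b^h$. The first case covers $h<h^*$ and the second covers $h>h^*$. Direction $h^*$ gives at most $1$, and the guard gives $0$. ∎

**The adversary.** It builds a transcript $\omega$ as it goes. In block $b$ it plays $N_0$ runs with states $e_z$, using independent calls to Draw$(b,\omega_{<b})$. For each direction $h\ge1$, with pool $I$, it then computes
$$\xi_{b,h}=\sum_{u}\ell_u\Big(e_{i_u}-\frac{\mathbf 1_I}{|I|}\Big)\in\mathbb R^{q^4}.$$
The sum is over the runs of the block that drew direction $h$, and $i_u$ is the pool member drawn. If the step is live, the adversary moves that walk using a $v\in U_{|I|}$ that maximizes $v\cdot\xi_{b,h}$, with ties broken uniformly at random.

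Given everything before block $b$, the law of $\xi_{b,h}$ is invariant under permutations of $I$. So Lemma 2 applies to every walk, where the past includes all randomness in earlier blocks.

**Lemma 4.** *If $N_0\ge48q(J+1)$, then, given everything before block $b$,*
$$E|\xi_{b,h}|_2\ge(1-O(1/q))\sqrt{N_0E\ell^2/J}.$$

*Proof.* Let $a=|I|\ge q$ and $\theta=(1-1/a)/(J+1)$. The vector $\xi=\xi_{b,h}$ is a sum of $N_0$ independent copies of a mean-zero vector $X$, which is zero when the run does not draw $h$. Put $V=E|X|_2^2=\theta E\ell^2$.

By (1), $E|X|_2^4\le24V^2/\theta$. By symmetry, an independent copy $X'$ has $E(X\cdot X')^2=V^2/(a-1)$. Thus $E|\xi|_2^2=N_0V$, and
$$E|\xi|_2^4=N_0E|X|_2^4+N_0(N_0-1)\Big(V^2+\frac{2V^2}{a-1}\Big)\le(N_0V)^2\Big(1+\frac2{a-1}+\frac{24}{N_0\theta}\Big).$$
The last factor is $1+O(1/q)$. Now use Hölder's inequality in the form $E|\xi|_2\ge(E|\xi|_2^2)^{3/2}/(E|\xi|_2^4)^{1/2}$. ∎

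*Proof of Theorem 3.* By Lemma 3 we may take $\beta_u=1-\alpha_b$ for the runs in block $b$. We bound the advantage of hindsight using the decision $\mathbf 1-y^\omega$, where $\omega$ is the transcript that the adversary ends up with.

This decision gains $1$ per period from a guard. By (6), from pool member $i$ in direction $h$ it gains
$$x_J[i]=\bar x_h+x_J\cdot(e_i-\mathbf 1_I/|I|).$$
Its expected gain in block $b$ is therefore
$$gN_0E\alpha_b+\sum_{h=1}^JE[x_J\cdot\xi_{b,h}],$$
where in the $h$th term $x$ is the walk through $b$ in direction $h$.

Put $j=b_h$. The moves after step $j$ have mean zero given everything through block $b$, and $\xi_{b,h}$ has mean zero given everything before that block. Hence
$$E[x_J\cdot\xi_{b,h}]=E[(x_j-x_{j-1})\cdot\xi_{b,h}]\ge(1-O(1/q))\,\gamma\sqrt{N_0E\ell^2/J}.$$
The inequality uses (5), Lemmas 2 and 4, and the fact that whether a step is live is known before its block begins.

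There are $J^J\cdot J$ pairs $(b,h)$, and $J\gamma^2=(1-O(1/q))(q^3+1)$. So the advantage is at least
$$(1-O(1/q))\,J^J\sqrt{J\gamma^2N_0E\ell^2}=(1-O(1/q))\sqrt{k_0\cdot gJ^JN_0\cdot(1+2\lambda)}. \tag{7}$$

It remains to fit the parameters. First suppose that $R=A=1$, and put
$$k=D/2,\qquad c=\lfloor k/k_0\rfloor,\qquad N_0=\lfloor T/(gcJ^J)\rfloor.$$
Take the product of $c$ copies of the decision set, on disjoint coordinates. The states are again $0$ and the unit vectors. This problem has diameter at most $D$, and it does not depend on $T$ or $\lambda$. Run independent adversaries on the copies, one after another. There are $cJ^JN_0\le T/g$ runs, and the advantages (7) add.

If $K$ is large enough in terms of $q$, then the dimension is at most $KD$, and $c\ge q$. Since $cJ^J\le k$, we also have $N_0\ge\lfloor T/(gk)\rfloor\ge48q(J+1)$. The two roundings thus lose only a factor $1-O(1/q)$. Lemma 1 gives $\lambda$-regret at least
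$$(1-O(1/q))\sqrt{kT(1+2\lambda)}-\sqrt{gT}.$$
Because $k\ge q^2$, the last term is absorbed in the error. Choose $q$ so that the total relative error is at most $\delta$.

For general parameters, apply this case with diameter $DA/R$ and switching cost $\lambda/R$. Then multiply the decisions by $R/A$ and the states by $A$. ∎

*Proof of Corollary 1.* The upper bound is Theorem 1. For the lower bound, define $\lambda$ by $R+2\lambda=DAT/(2m^2)$. The upper limit on $m$ gives $\lambda\ge0$. For $K\ge1$, the lower limit gives
$$K\Big(1+\frac\lambda R\Big)\frac{DA}R\le K\Big(\frac{DA}R\Big)^2\frac T{2m^2}\le T.$$
By Theorem 3 with $\delta/2$ in place of $\delta$, the expected regret on some sequence is at least
$$\Big(1-\frac\delta2\Big)\frac{DAT}{2m}-\lambda m=(1-\delta)\frac{DAT}{4m}+\frac{Rm}2 .\qquad∎$$

### A.5 FPL\*

*Proof of Theorem 4.* Define $\Phi$ using the new perturbation, with $\epsilon=\eta/A$. Equations (2) and (3) still hold. The density of $x+\theta s+p$ is everywhere at least $e^{-\theta\eta}$ times that of $x+p$. Since costs are nonnegative, (2) gives
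$$\Phi(x+s)-\Phi(x)\ge\frac{1-e^{-\eta}}\eta\,E[M(x+p)\cdot s].$$
Sum over periods and apply (3). The expected maximum of $n$ standard exponentials is at most $1+\ln n$, so $E|p|_\infty\le(1+\ln n)/\epsilon$. This proves the upper bound.

For the lower bound, scaling lets us take $\mathcal D=S=\{e_1,\dots,e_n\}$, with $D=2$ and $A=1$. Fix $0<\delta<1$ with $1-\delta>2c$, and put
$$\kappa=1-e^{-\eta}-\eta e^{-\eta}>0,\qquad\mu=\frac{(1-\delta)\ln n}\kappa,\qquad L=\lceil\mu e^{-\eta}\rceil .$$
Draw $T=\lceil n\mu\rceil$ states independently and uniformly. Every algorithm has expected cost $T/n\ge\mu$.

By Stirling's formula, a given decision has total cost exactly $L$ with probability $e^{-\kappa\mu+o(\ln n)}=n^{-1+\delta+o(1)}$. Multinomial counts are negatively associated [10], so the probability that all of them exceed $L$ is at most the product of the individual probabilities. This is at most $\exp(-n^{\delta+o(1)})$. Since $\mathrm{OPT}\le T/n$ always, $E\,\mathrm{OPT}\le\mu e^{-\eta}+O(1)$. Therefore
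$$E\big[(1-e^{-\eta})\,\text{cost}-\eta\,\mathrm{OPT}\big]\ge\kappa\mu-O(1)=(1-\delta)\ln n-O(1),$$
which exceeds $2c(1+\ln n)$ for large $n$. ∎

### A.6 Experts

*Proof of Theorem 5.* Exponential weights with rate $\eta$ has regret at most $(\ln n)/\eta+\eta T/8$ [6, Theorem 2.2]. As in [4], couple consecutive choices so that the probability of a switch is the total variation distance between their distributions.

Along the path $p_\theta[i]\propto p[i]e^{-\theta s[i]}$, $0\le\theta\le\eta$, the speed in total variation is $\frac12E|s[i]-Es[i]|$, with $i$ drawn from $p_\theta$. This is at most $\frac14$. So there are at most $\eta T/4$ expected switches, and the $\lambda$-regret is at most $(\ln n)/\eta+\eta(1+2\lambda)T/8$. Optimizing $\eta$ gives the upper bound.

For the lower bound, fix a large integer $n_0$, and put $c=\lfloor\ln n/\ln n_0\rfloor$ and $N_0=\lfloor T/(cg)\rfloor$. Label the experts by strings in $\{1,\dots,n_0\}^c$, using every string at least once. There are $c$ phases of $N_0$ runs each. For a run in phase $j$, draw $n_0$ independent fair bits, and charge each expert the bit indexed by its $j$th digit. Then $\beta_u=\frac12$. The best expert optimizes each digit separately, so
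$$G=\frac c2\,E\max_{i\le n_0}\sum_{u=1}^{N_0}\ell_u\zeta_{ui},$$
where the $\zeta_{ui}$ are independent fair signs.

The vectors $\ell_u\zeta_u/\sqrt{E\ell^2}$ are independent, with mean zero and identity covariance. By (1), their coordinates have fourth moments at most $24$, whatever $\lambda$ is. So Lyapunov's central limit theorem applies along any sequence of parameters with $N_0\to\infty$. Bounded second moments give convergence of the expected maximum as well. Hence, uniformly in $\lambda$ and $c$,
$$G=(1+o(1))\,\frac c2\sqrt{N_0E\ell^2}\;a(n_0)\qquad\text{as }N_0\to\infty,$$
where $a(n_0)$ is the expected maximum of $n_0$ independent standard normals.

Since $a(n_0)/\sqrt{2\ln n_0}\to1$, we can choose first $n_0$ and then $K$ so that
$$G\ge(1-\delta/2)\sqrt{(1+2\lambda)(T\ln n)/2}.$$
For large $n$, the term $\sqrt{gT}$ in Lemma 1 is at most $\delta/2$ times this square root. ∎
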